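# A Small-Gain Approach to Cubic Regularization with Delayed Hessians

Claude

*Autonomous unpublished manuscript*

## Abstract

Cubic regularization keeps its global guarantees when the Hessian is late and inexact: Chayti and Jaggi showed that a delay of $\tau$ iterations costs only a factor $\sqrt\tau$ in complexity. We give a one-page, self-contained proof of their theorem. Measured in the $\ell^3$ norm over the whole run, the step lengths and the Hessian errors bound each other linearly, and the theorem follows by solving these two inequalities. The proof needs neither the global optimality characterization of the cubic subproblem nor a summation lemma for delays. It uses the original assumptions and covers the full original range of the regularization parameter. We also correct two slips in the printed statement and show that both corrections are necessary.

## 1 INTRODUCTION

Cubic regularization is a standard way to make Newton's method globally convergent on nonconvex problems (Nesterov & Polyak, 2006; Cartis et al., 2011). Most of its running time usually goes into forming and factorizing Hessians. The *split-client* method of Chayti & Jaggi (2025) moves this work to a background process and keeps stepping with the last matrix received. Their main result, Theorem 4.1, bounds the effect of the resulting delays and errors.

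Their proof first derives a one-step inequality that combines objective decrease, stationarity, step length and Hessian error. It then cancels the accumulated errors with a lemma on sums over delay windows. This leads us to ask: *how much of this machinery does the theorem need?*

We show that two observations suffice. Since the objective is bounded below, the steps can be long overall only if the Hessian errors are large. Since the Hessian is Lipschitz, delay can cause large errors only if the steps are long. In the $\ell^3$ norm both observations are linear inequalities, with slopes $6$ and $1/20$. The product of the slopes is less than one, so both quantities are bounded.

We make two **contributions**:

1. **A simpler proof.** Appendix A proves the theorem from Taylor's formula, the calculus conditions for a minimum, and the Hölder and triangle inequalities. It invokes no result from the literature on cubic regularization.

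2. **A corrected statement.** The printed average must start at $x_1$, as it does in the original proof, and one factor in the tuned bound must be adjusted for runs shorter than twice the startup phase. Appendix B gives counterexamples to the uncorrected forms.

## 2 PROBLEM SETUP

The goal is to minimize a possibly nonconvex $C^2$ function $f:\mathbb R^d\to\mathbb R$. Vectors carry the Euclidean norm and matrices the operator norm. Iteration $t$ draws on two sources:

- The **gradient client** supplies $g_t=\nabla f(x_t)$.
- The **curvature client** supplies a symmetric matrix $\tilde H_t$ that approximates $\nabla^2 f(x_{k_t})$ for some index $k_t\le t$.

**Algorithm 1** Split-client cubic regularization (Chayti & Jaggi, 2025)

Given $x_0$, a symmetric matrix $H_0$ and $\rho>0$, repeat for $t=0,1,\dots$:

1. Let $\tilde H_t$ be the newest matrix delivered, or $H_0$ if there is none.
2. Choose a global minimizer $s_t$ of
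$$m_t(s)=g_t^\top s+\tfrac12 s^\top\tilde H_t s+\tfrac{\rho}{6}\|s\|^3 .$$
3. Set $x_{t+1}=x_t+s_t$.

## 3 RELATED WORK

**Lazy and delayed Hessians.** The proof of Chayti & Jaggi (2025) follows Doikov et al. (2023) and Chayti et al. (2024). It starts from the global optimality condition $\tilde H_t+\frac\rho2\|s_t\|I\succeq0$ of Nesterov & Polyak (2006), which is stronger than the usual second-order condition and needs its own proof. Repeated use of Young's inequality and convexity then gives three lemmas, which are merged into a one-step theorem. A fourth lemma handles the delays. A later revision (Chayti & Jaggi, revised version) uses an overlap count and weighted Hardy inequalities to obtain average-delay bounds for a variant in which $\rho$ changes with the delay.

**Errors controlled by past steps.** The argument closest to ours is that of Wang et al. (2018). They bound the sum of cubed step lengths before turning to stationarity, and we follow the same order. Their result concerns the best iterate when the Hessian error is at most a multiple of the previous step length, so it covers neither longer delays nor persistent errors. It also uses the global optimality condition. Cartis et al. (2025) allow a window of past steps in an adaptive method.

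**The cubic subproblem.** Obtaining decrease from the sign condition $g_t^\top s_t\le0$ is a known device. Marumo & Takeda (2026) use it in the form $m_t(s_t)\le m_t(-s_t)$, as we do, and they also apply Hölder's inequality along the run. Bounding negative curvature through the local second-order condition for the model appears in Cartis et al. (2017).

**Small-gain arguments.** Closing a loop of norm inequalities is the small-gain principle of control theory (Zames, 1966). Nedić et al. (2017) and Tian et al. (2018) use it to prove linear rates for distributed and asynchronous gradient methods.

**Summary.** The tools are classical, and our contribution is an arrangement that removes most of the intermediate steps:

1. One bound on the Hessian of "objective minus model" controls both the gradient and the negative curvature.
2. The step and error terms are never separated within an iteration, so there are no Young weights to choose.
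3. The delay term is a sum of shifted sequences, so the triangle inequality replaces the delay lemma.

## 4 THEORETICAL ANALYSIS

### 4.1 ASSUMPTIONS

(A1) **Smoothness:** $\nabla^2 f$ is $L$-Lipschitz, with $L>0$.

(A2) **Bounded delays:** $\max(0,t-\tau)\le k_t\le t$ for all $t$.

(A3) **Inexact initialization:** The first $\tau_0\le\tau$ iterations use $\tilde H_t=H_0$ and $k_t=0$, where $\|H_0-\nabla^2f(x_0)\|\le\delta_0$.

(A4) **Inexact Hessians:** $\|\tilde H_t-\nabla^2 f(x_{k_t})\|\le\delta$ for $t\ge\tau_0$.

(A5) **Finite initial suboptimality:** $F_0=f(x_0)-\inf f<\infty$.

**Discussion.** These are the hypotheses of Chayti & Jaggi (2025). Within these bounds, the delays and errors may be arbitrary. We consider $T\ge\max(1,\tau_0)$ iterations; for a run that ends during startup, replace $\tau_0$ by $T$.

### 4.2 OPTIMALITY MEASURE

We use the same measure as the original theorem:
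$$\mu_\rho(x)=\max\left(\|\nabla f(x)\|^{3/2},\ \frac{-\lambda_{\min}(\nabla^2f(x))^3}{\rho^{3/2}}\right).$$
Thus $\mu_\rho(x)\le\varepsilon^{3/2}$ means that $\|\nabla f(x)\|\le\varepsilon$ and $\nabla^2 f(x)\succeq-\sqrt{\rho\varepsilon}\,I$.

### 4.3 ITERATION COMPLEXITY

Throughout, $\mathcal O$ hides only absolute constants, and $\theta=(T-\tau_0)/T$.

---

**Theorem 4.1** (Chayti & Jaggi, 2025, corrected). *Assume (A1)–(A5). For every $\rho\ge\max(L,20\tau L)$, Algorithm 1 satisfies*
$$\frac1T\sum_{t=1}^{T}\mu_\rho(x_t)=\mathcal O\left(\frac{\sqrt\rho\,F_0}{T}+\frac{\delta_0^3\tau_0}{\rho^{3/2}T}+\theta\,\frac{\delta^3}{\rho^{3/2}}\right).\tag{1}$$
*If $F_0>0$, a suitable $\rho$ in this range gives*
$$\frac1T\sum_{t=1}^{T}\mu_\rho(x_t)=\mathcal O\left(\frac{(1+\sqrt\tau)\sqrt L\,F_0+\tau_0^{1/4}(F_0\delta_0)^{3/4}}{T}+\theta^{1/4}\,\frac{(F_0\delta)^{3/4}}{T^{3/4}}\right).\tag{2}$$
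*For $T\ge2\tau_0$, the factor $\theta^{1/4}$ can be replaced by $\theta$.*

---

**Interpretation.** The printed theorem differs from this statement in two places.

- It averages over $x_0,\dots,x_{T-1}$, whereas its proof averages over $x_1,\dots,x_T$. Since $\mu_\rho\ge0$, our bounds hold for the printed average after adding $\mu_\rho(x_0)/T$.
- It has $\theta$ in (2) without the condition $T\ge2\tau_0$.

Both printed forms are false in general (Appendix B). In the degenerate case $F_0=0$, the point $x_0$ is already optimal, and the right side of (1) tends to zero as $\rho\to\infty$.

The iteration count claimed in the original paper is unaffected. Since $\theta\le1$, the average in (2) is at most $\varepsilon^{3/2}$ after
$$T(\varepsilon)=\mathcal O\left(\frac{(1+\sqrt\tau)\sqrt L\,F_0+\tau_0^{1/4}(F_0\delta_0)^{3/4}}{\varepsilon^{3/2}}+\frac{F_0\delta}{\varepsilon^2}\right)$$
iterations, rounded up. Appendix A contains the complete proof of the theorem.

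### 4.4 WALL-CLOCK COMPLEXITY

The wall-clock comparison of Chayti & Jaggi (2025) also carries over. Let $\delta_0=\delta=0$, and suppose that a step takes one unit of time and a Hessian with its factorization takes $\tau$ units. Delays are then $\mathcal O(\tau)$, so Algorithm 1 reaches $\|\nabla f\|\le\varepsilon$ in time $\mathcal O((1+\sqrt\tau)\sqrt LF_0\varepsilon^{-3/2})$. The bound for cubic Newton, which waits for every Hessian, has $1+\tau$ in place of $1+\sqrt\tau$.

## 5 LIMITATIONS AND FUTURE WORK

- **Maximum delay.** Like the original theorem, ours uses a constant $\rho$ and the largest delay. We do not reprove the average-delay results of the later revision.
- **Parameter choice.** The tuned $\rho$ depends on the problem constants and on $T$. An equally short analysis of an adaptive rule would be useful.

## 6 CONCLUSION

The convergence of split-client cubic regularization reduces to two linear inequalities between norms. One comes from objective decrease and does not involve the delays. The other comes from the delays and does not depend on how the steps are chosen. The condition $\rho\ge20\tau L$ ensures that together they bound both the steps and the errors.

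## A MISSING PROOFS

Denote the scaled step length and the total Hessian error by
$$a_t=\rho\|s_t\|,\qquad e_t=\|\tilde H_t-\nabla^2f(x_t)\|.$$

### A.1 CUBIC NEWTON PRELIMINARIES

Fix $t$ and let $\psi(s)=f(x_t+s)-f(x_t)-m_t(s)$, so that $\nabla\psi(0)=0$. By (A1), the remainder in the second-order Taylor expansion of $f$ is at most $\frac L6\|s\|^3$. The Hessian of $\frac\rho6\|s\|^3$ is $\frac\rho2(\|s\|I+ss^\top/\|s\|)$, or zero at $s=0$, and has norm $\rho\|s\|$. Since $L\le\rho$, these facts give
$$\psi(s)\le\tfrac12e_t\|s\|^2,\qquad\|\nabla^2\psi(s)\|\le e_t+2\rho\|s\|.\tag{3}$$

**Stationarity.** By (3), $\|\nabla^2\psi\|\le b:=e_t+2a_t$ on the segment $[0,s_t]$. As $s_t$ minimizes $m_t$, we have $\nabla m_t(s_t)=0$ and $\nabla^2m_t(s_t)\succeq0$. Hence
$$\|\nabla f(x_{t+1})\|=\|\nabla\psi(s_t)\|\le b\|s_t\|\le b^2/\rho,\qquad\nabla^2f(x_{t+1})\succeq\nabla^2\psi(s_t)\succeq-bI,$$
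and therefore
$$\mu_\rho(x_{t+1})\le\rho^{-3/2}(e_t+2a_t)^3.\tag{4}$$

**Decrease.** From $m_t(s_t)\le m_t(-s_t)$ we get $g_t^\top s_t\le0$, so
$$m_t(s_t)=m_t(s_t)-\tfrac12\nabla m_t(s_t)^\top s_t=\tfrac12g_t^\top s_t-\tfrac\rho{12}\|s_t\|^3\le-\tfrac\rho{12}\|s_t\|^3.$$
Since $f(x_{t+1})-f(x_t)=m_t(s_t)+\psi(s_t)$, the first bound in (3) yields
$$a_t^3-6e_ta_t^2\le12\rho^2\big(f(x_t)-f(x_{t+1})\big).\tag{5}$$

### A.2 PROOF OF THEOREM 4.1

Let $\eta_t=\delta_0$ for $t<\tau_0$ and $\eta_t=\delta$ otherwise. Let $A$, $E$ and $D$ be the $\ell^3$ norms of $(a_t)$, $(e_t)$ and $(\eta_t)$ over $0\le t<T$. In particular, $D^3=\tau_0\delta_0^3+\theta T\delta^3$. Put $G=(12\rho^2F_0)^{1/3}$.

**Errors bound steps.** Sum (5) over $t$. Hölder's inequality gives $\sum_te_ta_t^2\le EA^2$, so $A^2(A-6E)\le G^3$. Thus
$$A\le6E+G,\tag{6}$$
because otherwise both $A$ and $A-6E$ would exceed $G$.

**Steps bound errors.** Set $a_i=0$ for $i<0$. By (A1)–(A4),
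$$e_t\le\eta_t+L\|x_t-x_{k_t}\|\le\eta_t+\frac L\rho\sum_{1\le j\le\tau}a_{t-j}.$$
Each shifted sequence $(a_{t-j})_{0\le t<T}$ has norm at most $A$, and $\tau L/\rho\le1/20$. The triangle inequality gives
$$E\le D+A/20.\tag{7}$$

**Closing the loop.** Substituting (7) into (6) gives $A\le\frac{10}7(6D+G)$. Hence $E+2A\le D+\frac{41}{20}A\le19D+3G$. By (4) and the triangle inequality,
$$\sum_{t=1}^T\mu_\rho(x_t)\le\frac{(E+2A)^3}{\rho^{3/2}}\le\frac{(19D+3G)^3}{\rho^{3/2}}=\mathcal O\left(\sqrt\rho\,F_0+\frac{D^3}{\rho^{3/2}}\right).\tag{8}$$
Dividing by $T$ proves (1).

**Choice of $\rho$.** Take $\rho=\max\big(L,\,20\tau L,\,\sqrt{D^3/F_0}\big)$. Then $D^3\le\rho^2F_0$, so (8) is $\mathcal O(\sqrt\rho\,F_0)$, and
$$\sqrt\rho\,F_0\le(1+\sqrt{20\tau})\sqrt L\,F_0+\tau_0^{1/4}(F_0\delta_0)^{3/4}+(\theta T)^{1/4}(F_0\delta)^{3/4}.$$
Dividing by $T$ proves (2). Finally, if $T\ge2\tau_0$, then $\theta^{1/4}\le1\le2\theta$. $\square$

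## B WHY THE CORRECTIONS ARE NEEDED

Nothing in this appendix is used in the proof. Both examples take $f(x)=x^2/2$ on $\mathbb R$ and $x_0=1$. Then $F_0=1/2$, $\mu_\rho(x)=|x|^{3/2}$, and (A1) holds for every $L>0$.

**The average cannot include $x_0$.** Use exact, current Hessians and $\rho=L$. The printed form of (1) would give $1=\mu_\rho(x_0)=\mathcal O(\sqrt L)$, which fails as $L\to0$.

**The factor $\theta$ in (2) fails for short runs.** Let $T\ge2$, $\tau=\tau_0=T-1$ and $L=T^{-2}$. Take $H_0=1$ and $\tilde H_{T-1}=-1$, so that $\delta_0=0$ and $\delta=2$. With $\theta$ in place of $\theta^{1/4}$, the bound (2) would give, for some choice of $\rho$,
$$\sum_{t=1}^T|x_t|^{3/2}=\mathcal O(T^{-1/2}+T^{-3/4}).$$
However, this sum is at least $8^{-3/2}$ for every $\rho>0$:

- If $\rho\ge4$, the first step is $-r$, where $r>0$ solves $r+\rho r^2/2=1$. Thus $r\le1/2$ and $x_1\ge1/2$.
- If $\rho\le4$, the condition $m_{T-1}''(s_{T-1})=-1+\rho|s_{T-1}|\ge0$ forces $|s_{T-1}|\ge1/4$. Thus $|x_{T-1}|$ or $|x_T|$ is at least $1/8$.

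**The original delay lemma.** Lemma B.5 of Chayti & Jaggi (2025) asserts that $\sum_k(\sum_{i=k-\tau}^{k-1}r_i)^3\le\frac{\tau^3}3\sum_kr_k^3$ for positive sequences. Long constant sequences show that the coefficient must be at least $\tau^3$. With that coefficient, the original cancellation requires $\rho\ge(72\cdot292)^{1/3}\tau L\approx27.6\,\tau L$. Appendix A shows that the stated threshold $20\tau L$ is nevertheless valid.
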